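# Least favourable populations for analysis of variance: sharp asymptotic bounds for the $F$ test under Neyman's null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the $F$ statistic can test Neyman's null hypothesis in a large completely randomized experiment with $J\ge3$ treatments and unrestricted treatment effect heterogeneity. For balanced experiments we find the largest possible limit of $\mathrm{pr}(F>x)$, for all $x>0$ when $J=3$ and for $x\ge 2+4/(J-1)^2$ in general. It is attained when one treatment rescales the outcomes and the others are identical. For every $J\geq 3$ and every level up to $0.05$, this gives the smallest asymptotically valid critical value and shows that equal allocation uniquely minimizes it. At these levels the Fisher randomization test based on an $F$ statistic is asymptotically valid only for a single contrast between two halves of the experiment. As $J$ grows, the worst-case limiting type I error of the one-way test under the best allocation approaches one half at rate $J^{-1/4}$.

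*Keywords:* Balanced design; Fisher randomization test; Gaussian quadratic form; Minimax allocation; One-way layout.

## 1. Introduction

Equal group sizes are the traditional protection for the $F$ test against unequal variances (Box, 1954; Scheffé, 1959, Ch. 10). Ding & Dasgupta (2018) studied this test for a finite population under Neyman's null hypothesis of equal average potential outcomes. They showed that the Fisher randomization test using $F$ can over-reject in unbalanced experiments, and that a studentized statistic $X^2$ repairs it. For balanced experiments they found that heterogeneity lowers the expected treatment mean square relative to the expected residual mean square. This suggested a conservative test, and their simulations with three treatments agreed. Expected mean squares do not determine type I error, however (Sabbaghi & Rubin, 2014). Wu & Ding (2021) derived the limiting distribution of $F$ and showed by simulation that balance can fail for $J>2$. These results leave open how large the failure can be, which critical value removes it, and whether another allocation would do better.

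The closest general bound we know is that of Székely & Bakirov (2003), who maximized the tail probability of a Gaussian quadratic form with given mean; see also Bakirov (1995), Roosta-Khorasani & Székely (2015) and Hallman (2024). Their bound is not sharp here, because in a finite population unequal weights force the mean down. For regression with independent heteroskedastic errors, Pötscher & Preinerstorfer (2025) compute size-controlling critical values by numerical search.

We identify the least favourable finite population in the range of critical values needed for all levels up to $0.05$. The same calculation gives a lower bound for every allocation, which in that range only equal allocation attains (§3). We then classify the $F$ tests that are valid at these levels without correction (§4), and treat experiments with many treatments (§5). All proofs are in the Supplementary Materials.

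## 2. Completely randomized experiments and the limiting distribution of $F$

Unit $i$ has fixed potential outcomes $Y_i(1),\ldots,Y_i(J)$ $(i=1,\ldots,N)$. Write $\bar Y$ for the vector of their finite population means $\bar Y_\cdot(j)$. The assignment is uniform over all those giving treatment $j$ to $N_j$ units. Let $\hat Y$ be the vector of observed group means, and let MSRes be the pooled within-group variance with divisor $N-J$. For an $m\times J$ matrix $C$ of rank $m$ with $C1_J=0$, the statistic for the hypothesis $C\bar Y=0$ is
$$
F_C=\frac{(C\hat Y)^{\mathrm T}\{C\,\mathrm{diag}(1/N_j)\,C^{\mathrm T}\}^{-1}C\hat Y}{m\,\mathrm{MSRes}},
$$
defined arbitrarily when $\mathrm{MSRes}=0$. Put $k=J-1$. If $m=k$, then $F_C$ is the one-way statistic $F$, and the hypothesis is
$$
H_0(\text{Neyman}):\ \bar Y_\cdot(1)=\cdots=\bar Y_\cdot(J).
$$
The Fisher randomization test holds the observed outcomes fixed. It rejects if at most a fraction $\alpha$ of all assignments give a statistic at least as large as the observed one.

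**Condition 1.** As $N\to\infty$, $N_j/N\to p_j>0$, $\bar Y$ has a finite limit, the finite population covariance matrix of the potential outcomes has a finite limit $S$ with $\sum_jp_jS_{jj}>0$, and $N^{-1}\max_{i,j}\{Y_i(j)-\bar Y_\cdot(j)\}^2\to0$.

We call $p=(p_1,\ldots,p_J)$ the allocation, and call it balanced if every $p_j=1/J$. Since $F_C$ is scale invariant, we take $\sum_jp_jS_{jj}=1$. With $C_j$ the $j$th column of $C$, define $g_j=p_j^{-1}\{C\,\mathrm{diag}(1/p_l)\,C^{\mathrm T}\}^{-1/2}C_j$. Then $\sum_jp_jg_j=0$ and $\sum_jp_jg_jg_j^{\mathrm T}=I_m$. Let $Q_S$ be the squared length of a centred normal vector with covariance matrix
$$
M(S)=\sum_jp_jS_{jj}\,g_jg_j^{\mathrm T}-\sum_{j,l}p_jp_lS_{jl}\,g_jg_l^{\mathrm T}. \tag{1}
$$
The following lemma is essentially Theorem 3 of Wu & Ding (2021).

**Lemma 1.** *Under Condition 1 and $C\bar Y=0$, $\mathrm{pr}(F_C>x)\to\mathrm{pr}(Q_S>mx)$ for each $x>0$. The rejection probability of the Fisher randomization test tends to $\mathrm{pr}(Q_S>\chi^2_{m,1-\alpha})$, where $\chi^2_{m,1-\alpha}$ is the $1-\alpha$ quantile of $\chi^2_m$. Every positive semidefinite $S$ with $\sum_jp_jS_{jj}=1$ arises from such a sequence of populations.*

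For the one-way statistic, the largest possible limit of $\mathrm{pr}(F>x)$ under $H_0(\text{Neyman})$ is therefore
$$
\beta(p,x)=\sup\Big\{\mathrm{pr}(Q_S>kx):\ S\succeq0,\ \sum_jp_jS_{jj}=1\Big\}.
$$
We write $\beta_J(x)$ for its value at the balanced allocation.

## 3. The least favourable population and the best allocation

Consider the one-way statistic with $J\ge3$. Let $w_1,\ldots,w_k\ge0$ be the square roots of the eigenvalues of $M(S)$, with average $\bar w$. Then $Q_S\sim\sum_iw_i^2\xi_i$, where the $\xi_i$ are independent $\chi^2_1$ variables.

**Lemma 2.** *For the balanced allocation,*
$$
\sum_{i=1}^kw_i^2-\bar w^2\le k-1,\qquad\text{or equivalently}\qquad \sum_{i=1}^kw_i^2\le k-\frac1{k-1}\sum_{i=1}^k(w_i-\bar w)^2. \tag{2}
$$

*Remark 1.* The limiting form of Corollary 2 of Ding & Dasgupta (2018) is $\sum_iw_i^2\le k$. Lemma 2 adds that any spread in the weights lowers the mean by a definite amount. If $S=ss^{\mathrm T}$ with $s\geq0$, the $w_i$ are the critical points of the polynomial with roots $s_1,\ldots,s_J$, and (2) is an identity of Schoenberg (1986). The matrix compression in our proof is the one used for critical points by Pereira (2003) and Malamud (2005).

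Now take centred potential outcomes with
$$
Y_i(2)=\cdots=Y_i(J)=rY_i(1)\qquad(i=1,\ldots,N), \tag{3}
$$
for some $0\le r\le1$. In a balanced experiment, the largest limit of $\mathrm{pr}(F>x)$ within this family is
$$
G_J(x)=\max_{0\le r\le1}\ \mathrm{pr}\left\{\frac{(k+r)^2\chi^2_1+J^2r^2\chi^2_{J-2}}{J(1+kr^2)}>kx\right\}. \tag{4}
$$
Here and below, chi-squared variables in a sum are independent. Our main result is that no other population is worse in the upper tail, and no other allocation is better.

**Theorem 1.** *Let $J\ge3$.*

*(i) For every allocation $p$ and every $x>0$, $\beta(p,x)\ge G_J(x)$. The inequality is strict if $p$ is unbalanced.*

*(ii) If $J=3$ and $x>0$, or if $J\geq4$ and $x\ge2+4/(J-1)^2$, then $\beta_J(x)=G_J(x)$.*

The function $G_J$ is continuous and strictly decreasing from $1$ to $0$. Let $x_J(\alpha)$ solve $G_J(x)=\alpha$.

**Corollary 1.** *Let $J\ge3$ and $0<\alpha\le0.05$. Under the balanced allocation, the rule that rejects when $F>x$ has limiting type I error at most $\alpha$ for all populations satisfying Condition 1 and $H_0(\text{Neyman})$ if and only if $x\ge x_J(\alpha)$. Every unbalanced allocation requires a strictly larger critical value.*

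Thus a published analysis of variance table from a large balanced experiment can be used to test Neyman's null hypothesis even when the group variances were not reported.

*Remark 2.* Székely & Bakirov (2003) proved that if $Q$ is a positive semidefinite quadratic form in centred normal variables with $E(Q)=1$, then $\mathrm{pr}(Q>x)\le\sup_{n\ge1}\mathrm{pr}(\chi^2_n>nx)$. The supremum is attained at $n=1$ for $x\ge1.54$. Since $E(Q_S)\le k$,
$$
\beta_J(x)\le\sup_{n\ge1}\mathrm{pr}(\chi^2_n>nx). \tag{5}
$$
For independent samples the second sum in (1) is absent, and for $x\geq1.54$ the bound is attained by giving one group all the variance. That configuration need not be least favourable in a finite population. With $J=3$ and nominal level $0.05$, it gives limiting type I error $0.083$ for independent samples, but only $0.034$ here.

## 4. Validity of $F$ tests for general contrasts

Factorial experiments lead to hypotheses with $m<J-1$. Call the Fisher randomization test using $F_C$ asymptotically valid if its limiting rejection probability is at most $\alpha$ for all populations satisfying Condition 1 and $C\bar Y=0$.

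**Theorem 2.** *Fix $J\ge2$, an allocation $p$, a contrast matrix $C$ and a level $0<\alpha\le0.05$. The Fisher randomization test using $F_C$ is asymptotically valid if and only if $m=1$ and $|C_j|/p_j$ is the same for all $j$.*

The condition says that the treatments form two groups, each receiving half the units, and that the contrast compares their pooled means. Single factorial effects in balanced two-level factorial experiments qualify. No test with more than one numerator degree of freedom does, whatever the allocation. In particular, at these levels the one-way test is valid only for two treatments with equal allocation.

## 5. Experiments with many treatments

For large $J$ the nominal critical value of $F$ is close to $1$, outside the range of Theorem 1(ii). We can still find the worst-case error of the uncorrected test to second order. Below, $N\to\infty$ first and then $J\to\infty$.

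**Theorem 3.** *Fix $0<\alpha<1/2$, let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution, and put $x=\chi^2_{k,1-\alpha}/k$. As $J\to\infty$, both $\beta_J(x)$ and $\inf_p\beta(p,x)$ equal*
$$
\frac12-\Big(\frac{2z_\alpha}{3\pi}\Big)^{1/2}\Big(\frac2J\Big)^{1/4}+o(J^{-1/4}).
$$

The populations giving the lower bound place all the variance in a set of treatments whose number is of order $J^{1/2}$.

## 6. Numerical results

Theorem 1(ii) covers the nominal critical value for $J\le6$ at level $0.05$, and for $J\le16$ at level $0.01$. Table 1 gives rounded numerical evaluations of (4) and (5). No proof depends on them.

**Table 1.** *Large balanced experiments under $H_0(\text{Neyman})$*

| $J$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Worst-case type I error, $\alpha=0.05$ | 0.0508 | 0.070 | 0.089 | 0.106 |
| Upper bound (5), $\alpha=0.05$ | 0.083 | 0.107 | 0.124 | 0.137 |
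| Worst-case type I error, $\alpha=0.01$ | 0.014 | 0.028 | 0.044 | 0.059 |
| Nominal critical value, $\alpha=0.05$ | 3.00 | 2.60 | 2.37 | 2.21 |
| Smallest valid critical value $x_J(0.05)$ | 3.01 | 3.03 | 3.14 | 3.24 |

The balanced simulations of Ding & Dasgupta (2018) all have $J=3$ and $\alpha=0.05$. In that case the test is invalid, but no population raises its limiting type I error by more than about $0.0008$; the worst has $r\approx0.4$ in (3). This near validity disappears with a fourth treatment or at level $0.01$.

## 7. Discussion

Under unrestricted heterogeneity and at levels up to $0.05$, neither equal allocation nor any other can substitute for studentization when $J\ge3$. Recalibrating $F$ costs almost nothing for three treatments at level $0.05$, but is expensive for many treatments. The proof of Corollary 1 gives $x_J(\alpha)\ge(1-k^{-1}+k^{-2})\chi^2_{1,1-\alpha}$, whereas the nominal critical value tends to $1$.

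We have not determined $\beta_J(x)$ exactly for $J\ge4$ and $x<2+4/k^2$. For the uncorrected $5\%$ test with $J\ge7$ we therefore have only Theorem 1(i), the bound (5) and Theorem 3.

Our results are asymptotic and concern real-valued outcomes. Binary outcomes have equal variances under $H_0(\text{Neyman})$, so $F$ is then asymptotically valid (Wu & Ding, 2021). For two equal groups with binary outcomes, validity even holds in finite samples (Sudijono et al., 2026).

# Supplementary Materials

§S1 proves the lemmas of the main text, §S2 solves the extremal problem behind Theorem 1, and §S3 proves the theorems.

## S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Under Condition 1, $N^{1/2}(\hat Y-\bar Y)$ converges in distribution to $\mathcal N\{0,\mathrm{diag}(S_{jj}/p_j)-S\}$, and the sample variance of group $j$ converges in probability to $S_{jj}$ (Li & Ding, 2017, Theorem 5 and Proposition 3). Hence $\mathrm{MSRes}\to1$ in probability and $mF_C\to Q_S$ in distribution. The limit has no positive atom, which gives the first claim.

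The overall mean and variance of the observed outcomes converge in probability, the latter to a positive limit, and the largest squared outcome is $o(N)$. Every subsequence has a further subsequence on which these limits hold almost surely. Along it, the population whose potential outcomes all equal the observed outcomes satisfies Condition 1, with normalized covariance matrix $1_J1_J^{\mathrm T}$. Since $M(1_J1_J^{\mathrm T})=I_m$, the first claim and Pólya's theorem show that the randomization distribution function of $mF_C$ converges uniformly to that of $\chi^2_m$. This convergence therefore holds in probability along the full sequence, which gives the second claim.

Finally, write $S=\sum_{l=1}^Js^{(l)}s^{(l)\mathrm T}$. For each $l$, give $\lfloor N/(2J)\rfloor$ units the potential outcome vector $J^{1/2}s^{(l)}$, and equally many its negative. Give the remaining units the zero vector. These populations have $\bar Y=0$ and satisfy Condition 1 with limit $S$. $\square$

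For $m=k$ and any allocation, let $U$ be the $J\times k$ matrix with rows $p_j^{1/2}g_j^{\mathrm T}$, and let $q=(p_1^{1/2},\ldots,p_J^{1/2})^{\mathrm T}$. Then $U^{\mathrm T}U=I_k$ and $U^{\mathrm T}q=0$, so $UU^{\mathrm T}=I_J-qq^{\mathrm T}$. In particular, $p_j|g_j|^2=1-p_j$. For $s\in\mathbb R^J$ and $D=\mathrm{diag}(s)$, formula (1) gives
$$
M(ss^{\mathrm T})=U^{\mathrm T}D(I_J-qq^{\mathrm T})DU=B(s)^2,\qquad B(s)=U^{\mathrm T}DU. \tag{S1}
$$
If $s=(t,b,\ldots,b)^{\mathrm T}$, then $B(s)=bI_k+(t-b)p_1g_1g_1^{\mathrm T}$ has eigenvalues
$$
b+(1-p_1)(t-b),\quad b,\ \ldots,\ b. \tag{S2}
$$
Taking $p$ balanced and $s$ proportional to $(1,r,\ldots,r)^{\mathrm T}$ gives the distribution in (4).

*Proof of Lemma 2.* Let $\bar s$ be the average entry of $s$. Because $UU^{\mathrm T}=I_J-J^{-1}1_J1_J^{\mathrm T}$,
$$
\mathrm{tr}\,B(s)=k\bar s,\qquad \mathrm{tr}\,B(s)^2=(1-2/J)|s|^2+\bar s^2. \tag{S3}
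$$
Write $S=LL^{\mathrm T}$, with columns $s^{(1)},\ldots,s^{(J)}$ of $L$. After multiplying $L$ on the right by an orthogonal matrix, we may assume that all columns but the first have average zero. Since $M$ is linear and $\mathrm{tr}\,S=J$,
$$
M(S)=\sum_lB(s^{(l)})^2,\qquad \sum_iw_i^2=k-1+(\bar s^{(1)})^2.
$$
Also $B(s^{(1)})^2\preceq M(S)$. By Weyl's monotonicity theorem, the ordered absolute eigenvalues of $B(s^{(1)})$ are bounded by the ordered $w_i$. Thus $k|\bar s^{(1)}|=|\mathrm{tr}\,B(s^{(1)})|\le k\bar w$, which proves the first form of (2). The second follows from $\sum_i(w_i-\bar w)^2=\sum_iw_i^2-k\bar w^2$. $\square$

## S2. An extremal problem for weighted chi-squared sums

**Proposition S1.** *Let $k\ge3$ and $c\ge2k+4/k$. The maximum of $\mathrm{pr}(\sum_iw_i^2\xi_i>c)$ over $w_1\ge\cdots\ge w_k\ge0$ satisfying (2) is attained. Every maximizer has equality in (2) and $w_1>w_2=\cdots=w_k>0$.*

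We need two lemmas. The first uses the Laplace transform technique of Székely & Bakirov (2003). Fix $k\geq1$, $c>0$ and $\lambda_1,\ldots,\lambda_k>0$. Put $Q=\sum_i\lambda_i\xi_i$ and $T=\mathrm{pr}(Q>c)$. For $\lambda>0$, let $h(\lambda)>0$ be the density of $Q+\lambda\chi^2_2$ at $c$, and let $H(\lambda)=\lambda h(\lambda)$. Both functions are smooth. Write $h[\lambda,\lambda']$ for the divided difference $\{h(\lambda)-h(\lambda')\}/(\lambda-\lambda')$, interpreted as $h'(\lambda)$ when $\lambda=\lambda'$.

**Lemma S1.** *The probability $T$ is smooth in $(\lambda_1,\ldots,\lambda_k)$, and*
$$
\frac{\partial T}{\partial\lambda_i}=h(\lambda_i),\qquad \frac{\partial^2T}{\partial\lambda_i\partial\lambda_j}=\frac{1+2\delta_{ij}}2\,h[\lambda_i,\lambda_j], \tag{S4}
$$
$$
c\,h(\lambda)=\sum_j\lambda_jH[\lambda,\lambda_j]+2\lambda H'(\lambda). \tag{S5}
$$

*Proof.* The quantity $1-T$ is the integral of a normal density over a ball of radius $c^{1/2}$. It is therefore smooth in the $\lambda_i$. Its derivatives are continuous and bounded in $c$, locally uniformly in the $\lambda_i$, so we may differentiate its Laplace transform in $c$.

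Put $\mathcal L(\theta)=\prod_j(1+2\lambda_j\theta)^{-1/2}$. The transforms of $T$, $h(\lambda)$, $H[\lambda,\lambda']$ and $h[\lambda,\lambda']$ are, respectively,
$$
\frac{1-\mathcal L}\theta,\qquad\frac{\mathcal L}{1+2\lambda\theta},\qquad\frac{\mathcal L}{(1+2\lambda\theta)(1+2\lambda'\theta)},\qquad\frac{-2\theta\mathcal L}{(1+2\lambda\theta)(1+2\lambda'\theta)}.
$$
Differentiating the first with respect to $\lambda_i$ and $\lambda_j$ gives (S4). Applying $-\mathrm d/\mathrm d\theta$ to the second, which corresponds to multiplication by $c$, gives (S5). $\square$

The second lemma is algebraic. Put $\varepsilon=\bar w/k$ and $\eta_j=w_j(w_j-\varepsilon)$. Equality in (2) reads $\sum_j\eta_j=k-1$, and implies $\sum_jw_j^2\le k$. For $w>0$ define
$$
\psi(w)=c\Big(1-\frac\varepsilon w\Big)-\sum_jw_j^2\Big(1-\frac\varepsilon{w+w_j}\Big)-2w^2+\varepsilon w. \tag{S6}
$$

**Lemma S2.** *Let $k\ge3$, $c\ge2k+4/k$, $w_1\ge\cdots\ge w_k>\varepsilon$ and $\sum_j\eta_j=k-1$. Put $a=w_1$ and $b=w_2$.*

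*(i) If $\bar w/a+\bar w/b\le2$, then $\psi(a)+\psi(b)>0$.*

*(ii) If $\bar w/a+\bar w/b>2$, then*
$$
\frac{\psi(a)}{\eta_1^2}+\Big(\frac\varepsilon{2b}+\frac1{k^2}\Big)\Big(\frac1{b-\varepsilon}-\frac1{a-\varepsilon}\Big)^2>0.
$$

*Proof.* (i) The constraint turns (S6) into
$$
\psi(w)=c(1-\varepsilon/w)-(k-1)-2w(w-\varepsilon)-\varepsilon w-\varepsilon\sum_j\frac{ww_j}{w+w_j}.
$$
Let $y=a+b$ and $z=\sum_{j\ge3}w_j$, so that $\varepsilon=(y+z)/k^2$. By hypothesis,
$$
c(2-\varepsilon/a-\varepsilon/b)\ge2c(k-1)/k\ge4(k-1)+8(k-1)/k^2.
$$
In $\sum_j\{aw_j/(a+w_j)+bw_j/(b+w_j)\}$, the terms $j=1,2$ contribute $y/2+2ab/y\le y$, and the others contribute at most $2z$. Moreover,
$$
\eta_1+\eta_2=k-1-\sum_{j\ge3}\eta_j\le k-1-\frac{z^2}{k-2}+\varepsilon z.
$$
Combining these bounds gives
$$
\frac{\psi(a)+\psi(b)}2\ge\frac{4(k-1)}{k^2}+\frac{z^2}{k-2}-\varepsilon(y+2z).
$$
The constraint also gives $k-1\ge y^2/2+z^2/(k-2)-(y+z)^2/k^2$. Hence
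$$
\frac{k^2}2\{\psi(a)+\psi(b)\}\ge y^2-3yz-2z^2+\frac{k^2+4}{k-2}z^2-\frac4{k^2}(y+z)^2.
$$
For $k=3$ the right side is $5(y^2-7yz+19z^2)/9$. For $k\ge4$ we have $(k^2+4)/(k-2)\ge9$ and $4/k^2\le1/4$, so it is at least $(3y^2-14yz+27z^2)/4$. Both forms are positive definite.

(ii) Let $\tau=\bar w/b$. Then $\tau>1$ because $\bar w\le a$, and $\tau<k$ because $b>\varepsilon$. Also
$$
a\ge k\bar w-(k-1)b=b(k\tau-k+1). \tag{S7}
$$
The hypothesis therefore gives $\tau+\tau/(k\tau-k+1)>2$, that is, $(\tau-1)\{k\tau-2(k-1)\}>0$. Thus $\tau>2(k-1)/k$. Now (S7) gives $a>k\bar w/2$, so $\varepsilon/a<2/k^2$. By (S6),
$$
\psi(a)\ge c(1-\varepsilon/a)-\sum_jw_j^2-\eta_1-a^2\ge\Big(2k-\frac8{k^3}\Big)-k-(k-1)-a^2>-a^2.
$$
Hence $\psi(a)/\eta_1^2>-(a-\varepsilon)^{-2}$, and it remains to show that
$$
R=\Big(\frac\varepsilon{2b}+\frac1{k^2}\Big)\frac{(a-b)^2}{(b-\varepsilon)^2}\ge1.
$$
By (S7), $a-b\ge kb(\tau-1)$, while $b-\varepsilon=b(1-\tau/k)$. Therefore
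$$
R\ge\frac{(1+k\tau/2)(\tau-1)^2}{(1-\tau/k)^2}\ge\frac{k(1-2/k)^2}{\{1-2(k-1)/k^2\}^2}.
$$
The last ratio is $27/25$ for $k=3$. For $k\ge4$ its numerator is at least $1$ and its denominator at most $1$. $\square$

*Proof of Proposition S1.* The feasible set is compact and the objective is continuous, so a maximizer $w\neq0$ exists. Scaling $w$ up strictly increases the objective, so (2) holds with equality. Suppose $w_k=0$. Raising it to a small $\delta>0$ changes $\sum_iw_i^2-\bar w^2$ by $-2\varepsilon\delta+O(\delta^2)$ and does not lower the objective. Scaling up would then improve on the maximum. Hence all $\lambda_i=w_i^2$ are positive.

*Step 1: a differential equation.* The constraint function $\Gamma=\sum_i\lambda_i-k^{-2}(\sum_i\lambda_i^{1/2})^2$ has derivatives
$$
\frac{\partial\Gamma}{\partial\lambda_i}=1-\frac\varepsilon{w_i},\qquad\frac{\partial^2\Gamma}{\partial\lambda_i\partial\lambda_j}=-\frac1{2k^2w_iw_j}+\frac{\delta_{ij}\varepsilon}{2w_i^3}.
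$$
Since $w_1>\varepsilon$, its gradient is nonzero. By (S4), there is a Lagrange multiplier $\mu$ with $h(\lambda_i)=\mu(1-\varepsilon/w_i)$ for all $i$. Taking $i=1$ shows that $\mu>0$, and then $h>0$ shows that every $w_i>\varepsilon$.

Define
$$
u(\lambda)=H(\lambda)/\mu-\lambda+\varepsilon\lambda^{1/2},
$$
so that $u(\lambda_i)=0$ for all $i$. For $\lambda\ne\lambda_j$,
$$
\frac{H[\lambda,\lambda_j]}\mu=\frac{u(\lambda)}{\lambda-\lambda_j}+1-\frac\varepsilon{\lambda^{1/2}+w_j}.
$$
Substitution in (S5) gives, away from the $\lambda_j$,
$$
2\lambda u'(\lambda)+\Big(\sum_j\frac{\lambda_j}{\lambda-\lambda_j}-\frac c\lambda\Big)u(\lambda)=\psi(\lambda^{1/2}). \tag{S8}
$$
Let $n_i$ be the number of weights equal to $w_i$. Letting $\lambda\to\lambda_i$ yields
$$
(n_i+2)\,w_i^2\,u'(\lambda_i)=\psi(w_i). \tag{S9}
$$
With $\rho(\lambda)=e^{c/(2\lambda)}\prod_j|1-\lambda_j/\lambda|^{1/2}$, equation (S8) becomes $2\lambda(\rho u)'=\rho\,\psi(\lambda^{1/2})$. By Rolle's theorem, $\psi$ has a zero strictly between any two consecutive distinct weights. Furthermore, $\psi$ is strictly concave, because $\sum_jw_j^2\le k<c$ and so
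$$
\psi''(w)=-\frac{2c\varepsilon}{w^3}+2\varepsilon\sum_j\frac{w_j^2}{(w+w_j)^3}-4<0.
$$

*Step 2: the second-order condition.* Since $h(\lambda)/\mu=1-\varepsilon\lambda^{-1/2}+u(\lambda)/\lambda$,
$$
w_iw_j\,h[\lambda_i,\lambda_j]/\mu=\frac\varepsilon{w_i+w_j}+1(w_i=w_j)\,u'(\lambda_i).
$$
Hence, by (S4),
$$
K_{ij}\equiv2w_iw_j\frac{\partial^2(T/\mu-\Gamma)}{\partial\lambda_i\partial\lambda_j}=\frac\varepsilon{w_i+w_j}+\frac1{k^2}+\{1(w_i=w_j)+2\delta_{ij}\}u'(\lambda_i).
$$
A direction with entries $w_iv_i$ is tangent to the constraint if $\sum_i(w_i-\varepsilon)v_i=0$. At a maximum, $v^{\mathrm T}Kv\le0$ for all such $v$.

If $w_i=w_j$ with $i\ne j$, take $v_i=1$, $v_j=-1$ and all other entries zero. Then $v^{\mathrm T}Kv=4u'(\lambda_i)$. By (S9),
$$
\psi(w_i)\le0\quad\text{whenever }n_i\ge2. \tag{S10}
$$

*Step 3: the form of the maximizer.* Put $a=w_1$ and $b=w_2$. If $a=b$, Lemma S2(i) applies and gives $\psi(a)>0$, contradicting (S10). Thus $a>b$.

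Suppose $b>w_k$. Then $\psi$ has a zero on each side of $b$, so $\psi(b)>0$ by strict concavity. By (S10), $n_2=1$. Take $v_1=-1/(a-\varepsilon)$, $v_2=1/(b-\varepsilon)$ and all other entries zero. Since $a+b\ge2(ab)^{1/2}$ and $v_2>|v_1|$,
$$
\frac{v_1^2}{2a}+\frac{2v_1v_2}{a+b}+\frac{v_2^2}{2b}\ge\frac12\Big(\frac{v_2}{b^{1/2}}-\frac{|v_1|}{a^{1/2}}\Big)^2\ge\frac{(v_1+v_2)^2}{2b}.
$$
Using (S9) with $n_1=n_2=1$, we obtain
$$
v^{\mathrm T}Kv\ge\frac{\psi(a)}{\eta_1^2}+\frac{\psi(b)}{\eta_2^2}+\Big(\frac\varepsilon{2b}+\frac1{k^2}\Big)(v_1+v_2)^2.
$$
In case (i) of Lemma S2, the first two terms sum to at least $\{\psi(a)+\psi(b)\}/\eta_1^2>0$, because $0<\eta_2<\eta_1$ and $\psi(b)>0$. In case (ii), the first and third terms have a positive sum, and the second is positive. Either way $v^{\mathrm T}Kv>0$, a contradiction. Hence $w_2=w_k$. $\square$

## S3. Proofs of the theorems

*Proof of Theorem 1.* (i) For the balanced allocation, the inequality follows from the populations (3). Let $p$ be unbalanced, and label the treatments so that $p_1<1/J$. Let $r$ attain the maximum in (4).

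If $r<1$, put $b=r\{J/(1+kr^2)\}^{1/2}<1$ and $t=\{b^2+(1-b^2)/p_1\}^{1/2}$. Then $s=(t,b,\ldots,b)^{\mathrm T}$ has $\sum_jp_js_j^2=1$. For this fixed $b$, the first eigenvalue in (S2) is strictly decreasing in $p_1$, and the others do not depend on $p_1$. At $p_1=1/J$ they give the probability $G_J(x)$. Hence $\beta(p,x)>G_J(x)$.

If $r=1$, then $G_J(x)=\mathrm{pr}(\chi^2_k>kx)$. Take $t=1+(1-p_1)\delta$ and $b=1-p_1\delta$, for which $\sum_jp_js_j^2=1+O(\delta^2)$. After normalization, (S2) shows that the eigenvalues of $M$ are $1+O(\delta)$, with sum $k+2(1-Jp_1)\delta+O(\delta^2)$. By (S4), the partial derivatives of $T$ at $(1,\ldots,1)$ are equal and positive. A small $\delta>0$ therefore gives a probability above $G_J(x)$.

(ii) By Lemma 2, $\beta_J(x)$ is at most the maximum of $\mathrm{pr}(\sum_iw_i^2\xi_i>kx)$ subject to (2). This maximum is attained at some $w=(a,b,\ldots,b)$ with $a\ge b\ge0$ and equality in (2). For $k=2$ this follows from compactness and scaling, and for $k\ge3$ it is Proposition S1 with $c=kx$.

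Put $t=b+J(a-b)/k$ and $s=(t,b,\ldots,b)^{\mathrm T}$. By (S2), $B(s)$ has eigenvalues $a,b,\ldots,b$. By (S3),
$$
k-1=\sum_iw_i^2-\bar w^2=(k-1)|s|^2/J,
$$
so $s$ is normalized. The maximum is thus attained by (3) with $r=b/t$, and $\beta_J(x)\le G_J(x)$. $\square$

*Proof of Corollary 1.* Take $r=k^{-2}$ in (4) and drop the $\chi^2_{J-2}$ term. This gives
$$
G_J(x)\ge\mathrm{pr}\{\chi^2_1>k^2x/(k^2-k+1)\}.
$$
For $k\ge3$ and $x=2+4/k^2$, the threshold on the right is at most $22/7<\chi^2_{1,0.95}$. So $x_J(\alpha)$ lies in the range of Theorem 1(ii), and $\beta_J\{x_J(\alpha)\}=\alpha$. For smaller $x$, Theorem 1(i) gives $\beta_J(x)>\alpha$. For an unbalanced allocation, Theorem 1(i) provides an $S$ with $\mathrm{pr}\{Q_S>kx_J(\alpha)\}>\alpha$. This inequality persists when the critical value is increased slightly. $\square$

*Proof of Theorem 2.* Write $\langle v\rangle=\sum_jp_jv_j$ for scalar, vector or matrix quantities indexed by treatment, with products taken at each $j$. Then
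$$
M(ss^{\mathrm T})=\langle s^2gg^{\mathrm T}\rangle-\langle sg\rangle\langle sg\rangle^{\mathrm T}.
$$
For $m=1$ the stated condition means that $|g_j|=1$ for all $j$. It gives $M(S)\le\sum_jp_jS_{jj}=1$, which proves sufficiency.

Conversely, suppose the test is valid. Put $c=\chi^2_{m,1-\alpha}$ and $d=c/(m+2)-1$, and let $f_n$ be the $\chi^2_n$ density. With $m$ unit weights, $h(1)=f_{m+2}(c)$ and $H'(1)=f_{m+4}(c)$, so $h'(1)=d\,f_{m+2}(c)$. By (S4), if $M(S)=I_m+E$ with $E$ small, then
$$
\mathrm{pr}(Q_S>c)=\alpha+f_{m+2}(c)\Big\{\mathrm{tr}\,E+\frac d2\|E\|^2+\frac d4(\mathrm{tr}\,E)^2\Big\}+O(\|E\|^3), \tag{S11}
$$
where $\|\cdot\|$ is the Frobenius norm.

*Step 1: first order.* Take $S=ss^{\mathrm T}$ with $s=(1_J+\delta v)/(1+\delta^2)^{1/2}$, where $\langle v\rangle=0$ and $\langle v^2\rangle=1$. Then $E=2\delta\langle vgg^{\mathrm T}\rangle+O(\delta^2)$. If $|g_j|^2$ is not constant, we can choose $v$ with $\langle v|g|^2\rangle>0$, and (S11) exceeds $\alpha$ for small $\delta>0$. Hence $|g_j|^2=m$ for all $j$. This settles $m=1$. From now on let $m\ge2$; we derive a contradiction.

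*Step 2: second order.* Now $\mathrm{tr}\,E=-\delta^2|\langle vg\rangle|^2/(1+\delta^2)$. The coefficient of $f_{m+2}(c)\delta^2$ in (S11) is therefore
$$
-|\langle vg\rangle|^2+2d\,\|\langle v(gg^{\mathrm T}-I_m)\rangle\|^2.
$$
Sum this over an orthonormal basis of $\{v:\langle v\rangle=0\}$. By Parseval's identity, the sum is
$$
-\langle|g|^2\rangle+2d\,\langle\|gg^{\mathrm T}-I_m\|^2\rangle=-m+2dm(m-1).
$$
Validity requires this to be nonpositive, that is,
$$
c\le\frac{(m+2)(2m-1)}{2m-2}\le m+4. \tag{S12}
$$
For $y\ge m$, the density $f_{m+2}$ is decreasing on $[y,y+2]$, so
$$
\mathrm{pr}(\chi^2_{m+2}>y+2)\ge\mathrm{pr}(\chi^2_{m+2}>y)-2f_{m+2}(y)=\mathrm{pr}(\chi^2_m>y).
$$
Since $\chi^2_{3,0.95}>7$ and $\chi^2_{4,0.95}>8$, induction gives $\chi^2_{m,0.95}>m+4$ for all $m\ge3$, contradicting (S12). There remains the case $m=2$, with $5.99<2\log20\le c\le6$.

*Step 3: $m=2$ and $J\ge4$.* Write $g_j=2^{1/2}(\mathrm{Re}\,\zeta_j,\mathrm{Im}\,\zeta_j)^{\mathrm T}$ with $|\zeta_j|=1$. The entries of $g_jg_j^{\mathrm T}-I_2$ are $\pm\mathrm{Re}\,\zeta_j^2$ and $\mathrm{Im}\,\zeta_j^2$. We claim that some real vector $t$ has $\langle t\zeta\rangle=0$ and $\langle t^2\zeta^2\rangle\ne0$.

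Suppose not. Considering $t$, $1_J$ and $t+1_J$ shows that $\langle t\zeta^2\rangle=0$ whenever $\langle t\zeta\rangle=0$. Hence there are complex constants $A$ and $A'$ with $\zeta_j^2=A\zeta_j+A'\zeta_j^{-1}$ for all $j$. This equation has at most three solutions, so we may assume $\zeta_1=\zeta_2$. But then $t=(1/p_1,-1/p_2,0,\ldots,0)^{\mathrm T}$ has the claimed property, a contradiction.

Scale $t$ so that $\langle t^2\rangle=1$, and take $S=(1-\delta)1_J1_J^{\mathrm T}+\delta tt^{\mathrm T}$. Then $E=\delta\langle t^2(gg^{\mathrm T}-I_2)\rangle$ is nonzero and has trace zero. Since $d>0$, (S11) exceeds $\alpha$ for small $\delta>0$.

*Step 4: $m=2$ and $J=3$.* Here $|g_j|^2=(1-p_j)/p_j=2$, so the allocation is balanced. Take $s=11^{-1/2}(5,2,2)^{\mathrm T}$. By (S2), $Q_S\sim(16\xi_1+4\xi_2)/11$. In polar coordinates this is $(9/11)|1-\zeta|^2\chi^2_2$, where $\zeta$ is independent of the $\chi^2_2$ variable and uniform on the complex circle of radius $1/3$.

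Put $\gamma=11c/16>4.1$. Because $(1-|\zeta|^2)/|1-\zeta|^2=1+2\,\mathrm{Re}\{\zeta/(1-\zeta)\}$,
$$
\mathrm{pr}(Q_S>c)=e^{-\gamma}\,E\Big|\exp\Big(-\frac{\gamma\zeta}{1-\zeta}\Big)\Big|^2.
$$
The power series inside the modulus begins $1-\gamma\zeta+(\gamma^2/2-\gamma)\zeta^2$. Parseval's identity gives
$$
\mathrm{pr}(Q_S>c)\ge e^{-\gamma}\Big\{1+\frac{\gamma^2}9+\frac{(\gamma^2/2-\gamma)^2}{81}\Big\}>3.09\,e^{-\gamma}.
$$
On the other hand, $\alpha=e^{-c/2}=e^{3c/16}e^{-\gamma}\le e^{9/8}e^{-\gamma}<3.09\,e^{-\gamma}$. The test is again invalid. $\square$

*Proof of Theorem 3.* Write $x=1+\delta$, so that $\delta=z_\alpha(2/J)^{1/2}\{1+o(1)\}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Edgeworth expansion (Feller, 1971, §XVI.4) gives, uniformly in $y$,
$$
\mathrm{pr}\{\chi^2_n>n+y(2n)^{1/2}\}=1-\Phi(y)+\frac{2^{1/2}}{3n^{1/2}}(y^2-1)\phi(y)+O(n^{-1}).
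$$
Thus, if $n\to\infty$ and $\delta n^{1/2}\to0$,
$$
\mathrm{pr}(\chi^2_n>nx)=\frac12-\frac{1+o(1)}{\pi^{1/2}}\Big(\frac{\delta n^{1/2}}2+\frac1{3n^{1/2}}\Big). \tag{S13}
$$
The expression in parentheses is at least $(2\delta/3)^{1/2}$, with asymptotic equality for $n=\lceil2/(3\delta)\rceil$.

For the upper bound, let $n$ maximize the right side of (5). A maximizer exists because the probability tends to zero as $n\to\infty$ with $x>1$ fixed. By (S13), the maximum is at least $1/2-o(1)$. Since $\mathrm{pr}(\chi^2_n>n)<1/2$ for each fixed $n$, the maximizer tends to infinity with $J$. The central limit theorem then forces $\delta n^{1/2}\to0$. Hence (5) and (S13) give
$$
\beta_J(x)\le\tfrac12-\{1+o(1)\}\{2\delta/(3\pi)\}^{1/2}.
$$

For the lower bound, take $n=\lceil2/(3\delta)\rceil$, which is of order $J^{1/2}$. For any allocation, the $n$ smallest groups have total proportion $\omega\le n/J$. Let $s_j=\omega^{-1/2}$ for these groups and $s_j=0$ otherwise. By (S1), the nonzero eigenvalues of $\omega^{1/2}B(s)$ are those of the corresponding $n\times n$ principal submatrix of $I_J-qq^{\mathrm T}$. These are $1$, with multiplicity $n-1$, and $1-\omega$. Therefore
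$$
\beta(p,x)\ge\mathrm{pr}\{\chi^2_{n-1}+(1-n/J)^2\chi^2_1>nx\}\ge\mathrm{pr}(\chi^2_n>nx)-\frac{2n}J\sup_yf_{n-1}(y),
$$
where the last step conditions on the $\chi^2_1$ variable. The subtracted term is $O(n^{1/2}/J)=O(J^{-3/4})$ and does not depend on $p$. By (S13),
$$
\inf_p\beta(p,x)\ge\tfrac12-\{1+o(1)\}\{2\delta/(3\pi)\}^{1/2}.
$$
Since $\inf_p\beta(p,x)\le\beta_J(x)$, substituting the value of $\delta$ completes the proof. $\square$
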